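\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\title{On the Number of Almost Envy-Free\\ Allocations for Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two agents with monotonic valuations over $m$ indivisible items, the smallest possible number of allocations that are \emph{envy-free up to one item (EF1)} is known exactly.
We study this number as the number of agents $n$ grows.
Let $m=kn$ for a fixed integer $k\geq 2$.
For identical monotonic valuations, the minimum is $m!/(k!)^n$ up to a factor $e^{o(n)}$, so the extremal instance for two agents remains asymptotically extremal.
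When the valuations may differ, the minimum is far smaller: it lies between $n^{m-n-o(n)}$ and $n^{m^2/(m+n)+o(n)}$.
The latter expression is the true minimum once a slowly vanishing fraction of the items may be left unallocated.
Finally, for large $n$ and any $m\geq 2n$, the smallest possible fraction of allocations that are EF1 is $m^{-\Theta(n)}$, provided that $n$ is a prime power or $m\leq n^{1.475}$.
\end{abstract}

\section{Introduction}

In many allocation tasks, a large number of agents receive a few items each: students get a handful of courses, and workers a handful of shifts.
The usual fairness requirement for such tasks is \emph{envy-freeness up to one item (EF1)}, under which any envy disappears after some item is removed from the envied bundle.
An EF1 allocation exists for all monotonic valuations \cite{Lipton}.
A designer with further goals would also like to know how much freedom this requirement leaves, that is, how many EF1 allocations there must be.

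Earlier work on this question has concentrated on two agents, or on the stronger notion of envy-freeness up to any item (EFX).
\begin{itemize}
\item Suksompong \cite{Suksompong} determined the minimum for two agents, using vertex isoperimetry on the hypercube.
For an even number $m$ of items it is $\binom{m}{m/2}$.
It is attained by the \emph{uniform instance}, in which everyone values a bundle by its size.
\item Two agents may have only two EFX allocations \cite{Suksompong}.
Neoh and Teh \cite{NeohTeh} bounded the number of EFX allocations for $n$ agents and at most $n+2$ items.
With three or more agents and enough items, there may be none \cite{Akrami}.
\item A large count forces some EF1 allocation to have bundles of comparable sizes.
Cookson et al.\ \cite{Cookson} recently showed that a balanced EF1 allocation exists if the valuations are identical or $n$ is a prime power; the general case is open.
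\end{itemize}

In this paper we count EF1 allocations for a growing number of agents with arbitrary monotonic valuations.
We are not aware of published bounds in this regime.
Suppose that $m=kn$ with $k\geq2$ fixed.
For identical valuations, we show that the uniform instance is extremal up to a factor $e^{o(n)}$ (Theorem~\ref{thm:identical}).
Equivalently, the worst-case probability that a random allocation is EF1 is $(k^ke^{-k}/k!)^{n+o(n)}$.

For two agents, differing valuations are no worse than identical ones.
For many agents they are much worse (Theorem~\ref{thm:general}).
The probability can drop to $n^{-kn/(k+1)+o(n)}$, though never below $n^{-n-o(n)}$.
If a slowly vanishing fraction of the items may be left out, we determine the exponent exactly: the minimum number of EF1 allocations is then $n^{m^2/(m+n)+o(n)}$.
Theorem~\ref{thm:large} gives coarser bounds when $m/n$ is unbounded.

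The first two theorems share a method.
A fixed-point argument chooses weights for the items, much like prices in a competitive equilibrium \cite{Budish}, together with a threshold for each agent.
This yields distributions on mutually fair bundles that use all items almost equally.
An isoperimetric inequality shows that these distributions are well spread out, and we then round them.

\section{The Bounds}

There are $n$ agents and a set $M=\{1,\dots,m\}$ of items.
Agent $i$ has a valuation $u_i$ on the subsets of $M$, called \emph{bundles}.
All valuations are \emph{monotonic}: $u_i(\emptyset)=0$, and $u_i(A)\leq u_i(B)$ for $A\subseteq B$.
Let $u_i^-(A)=\min_{g\in A}u_i(A\setminus\{g\})$ and $u_i^-(\emptyset)=0$; this function is also monotonic.
A \emph{partial allocation} is a tuple $(A_1,\dots,A_n)$ of disjoint bundles, and it is an \emph{allocation} if their union is $M$.
It is \emph{EF1} if $u_i(A_i)\geq u_i^-(A_j)$ for all $i,j$.
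The envy-cycle algorithm can be started from any EF1 partial allocation, which gives the following.

\begin{lemma}[\cite{Lipton}]\label{lem:complete}
For every EF1 partial allocation $(B_1,\dots,B_n)$, there are an EF1 allocation $(A_1,\dots,A_n)$ and a permutation $\pi$ with $B_i\subseteq A_{\pi(i)}$ for all $i$.
\end{lemma}

When proving lower bounds, we may assume that each $u_i$ is a bijection from the bundles to $\{0,\dots,2^m-1\}$.
Indeed, rank the bundles by value, breaking ties first by size and then arbitrarily.
The ranks are monotonic, and EF1 for the ranks implies EF1 for the original values.

For a vector $z$ of nonnegative integers, let
\[
\cL(z)=\{A\subseteq M: u_j^-(A)\leq z_j\text{ for all }j\}.
\]
This family is \emph{down-closed} (closed under taking subsets) and contains all singletons.
Given thresholds $t\in[0,2^m]^n$, call a bundle $A$ \emph{good for $i$} if $A\in\cL(z)$ and $u_i(A)>z_i$ for some $z$ with $z_j\in\{\lfloor t_j\rfloor,\lfloor t_j\rfloor+1\}$ for all $j$.
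A partial allocation in which every agent has a good bundle is EF1, because
\[
u_i(A_i)\geq\lfloor t_i\rfloor+1\geq u_i^-(A_j).
\]
The \emph{random rounding} of $t$ is given by $z_j=\lfloor t_j+U_j\rfloor$, where the $U_j$ are independent and uniform on $[0,1)$.
Its distribution is continuous in $t$.

For $0<\delta<1$, let $P_\delta$ be the set of probability vectors $p$ on $M$ with all $p_g\leq 1/(\delta m)$.
Write $p^A=\prod_{g\in A}p_g$.

\begin{lemma}\label{lem:balance}
Let $p\in P_\delta$, and let $\ell\in\mathbb{R}_{\geq0}^M$ satisfy $\ell_g=0$ whenever $p_g=0$.
If $p$ is the point of $P_\delta$ nearest to $p-\ell$, then $\max_g\ell_g\leq\sum_g\ell_g/((1-\delta)m)$.
\end{lemma}

\begin{proof}
The hypothesis says that $p$ minimizes $\langle\ell,\cdot\rangle$ on $P_\delta$.
Suppose that $\ell_g>0$, so that $p_g>0$.
Every item $g'$ with $p_{g'}<1/(\delta m)$ has $\ell_{g'}\geq\ell_g$, since otherwise we could move weight from $g$ to $g'$.
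There are at least $(1-\delta)m$ such items.
\end{proof}

Below, logarithms are natural, $H$ denotes entropy, and asymptotic notation refers to $n\to\infty$ and is uniform over the valuations.

\subsection{Identical valuations}

\begin{theorem}\label{thm:identical}
Fix an integer $k\geq2$ and let $m=kn$.
For $n$ agents with identical monotonic valuations, the number of EF1 allocations is at least
\[
e^{-o(n)}\cdot\frac{m!}{(k!)^n}.
\]
This is tight up to the factor $e^{-o(n)}$.
\end{theorem}

We need a biased version of Harper's inequality.
For a down-closed family $\cD$, let $\cD^+$ consist of the sets that lie in $\cD$ after at most one element is removed.

\begin{lemma}[\cite{BollobasLeader}]\label{lem:BL}
Let $X$ contain each element of a finite set independently with the same probability.
Let $F$ be the piecewise linear function with $F(r)=\Pr[|X|<r]$ at integers $r$.
If $\cD$ is down-closed and $\Pr[X\in\cD]\geq F(r)$ for a real $r\geq1$, then $\Pr[X\in\cD^+]\geq F(r+1)$.
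\end{lemma}

The lemma also holds for the random bundle $Y$ that contains each item $g$ independently with probability $1-e^{-\lambda p_g}$, where $\lambda>0$ and $p$ is a probability vector.
Here $F$ is replaced by the corresponding function $F_\lambda$ for a Poisson variable of mean $\lambda$.
To see this, replace $g$ by $\lfloor L\lambda p_g\rfloor$ copies, each selected with probability $1/L$.
Apply the lemma to the family of sets of copies whose underlying items form a member of $\cD$, and let $L\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
In the uniform instance, an allocation is EF1 exactly when all bundles have size $k$.
This shows tightness.

For the lower bound, let $u$ be the common valuation and fix $0<\varepsilon<1/10$.
Put $\delta=1/\log^2 n$ and $k^*=(1-4\delta)k$.
We use a single threshold $t$, with a single random rounding $z$, for all agents.

\medskip\noindent\emph{Step 1: A distribution on good bundles.}
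Choose a constant $\Lambda$ with $(1-\varepsilon)\varepsilon\sqrt{\Lambda}>3(k+1)!$.
For $\lambda\in[1/\Lambda,\Lambda]$, let
\[
r=k+\varepsilon\frac{\log\lambda}{\log\Lambda},
\qquad
Z_0=(1-\varepsilon)\bigl(F_\lambda(r+1)-F_\lambda(r)\bigr).
\]
Since $|r-k|\leq\varepsilon$, we have
\begin{equation}\label{eq:Z0}
e^\lambda Z_0\geq(1-\varepsilon)^2\frac{\lambda^k}{k!},
\qquad\text{and}\qquad
e^\lambda Z_0\geq(1-\varepsilon)\varepsilon\frac{\lambda^{k\pm1}}{(k\pm1)!}\ \text{ if }\lambda=\Lambda^{\pm1}.
\end{equation}
Choose a constant $K$ such that a Poisson variable of mean $\Lambda$ exceeds $K$ with probability at most $(\varepsilon/2)\min_\lambda Z_0$.

Given $(p,\lambda,t)\in P_\delta\times[1/\Lambda,\Lambda]\times[0,2^m]$, take $Y$ as above, independent of $z$.
For bundles $A$ of size at most $K$, define
\[
w(A)=\Pr[Y=A]\cdot\Pr[u^-(A)\leq z<u(A)],
\qquad
\nu(A)=\frac{w(A)}{\max\{Z_0,\sum_B w(B)\}}.
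\]
Then $\nu$ is supported on good bundles.
Let $\ell_g=\sum_{A\ni g}\nu(A)$ and $\mu=\sum_g\ell_g$.
Map $(p,\lambda,t)$ to the point of the domain nearest to
\[
\bigl(p-\ell,\ \ \lambda+k^*-\mu,\ \ t+F_\lambda(r)-\Pr[u(Y)\leq z]\bigr).
\]
This map is continuous, so it has a fixed point by Brouwer's theorem.
We work at this point from now on.

The probability $\Pr[u(Y)\leq z]$ is below $F_\lambda(r)$ at $t=0$ and above it at $t=2^m$.
Hence the two are equal at the fixed point.
The families $\cD_z=\{A:u(A)\leq z\}$ for the two possible values of $z$ differ in at most one nonempty bundle, which has probability $o(1)$.
So both have probability $F_\lambda(r)+o(1)$.
By the Poisson form of Lemma~\ref{lem:BL}, for both values,
\[
\Pr[Y\in\cD_z^+\setminus\cD_z]\geq F_\lambda(r+1)-F_\lambda(r)-o(1).
\]
By the choice of $K$, it follows that $\sum_Bw(B)\geq Z_0$.
Thus $\nu$ is a probability distribution, and
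\begin{equation}\label{eq:density}
\nu(A)\leq(1+o(1))\frac{\lambda^{|A|}p^A}{e^\lambda Z_0}\leq n^{-|A|+o(1)}.
\end{equation}

Gibbs' inequality and Lemma~\ref{lem:balance} give
$\sum_g\ell_g\log p_g\leq\sum_g\ell_g\log(\ell_g/\mu)\leq-\mu\log((1-\delta)m)$.
Together with \eqref{eq:density}, this yields
\begin{equation}\label{eq:entropy}
H(\nu)\geq\mu\log m+\log(e^\lambda Z_0\lambda^{-\mu})-o(1).
\end{equation}
On the other hand, $H(\nu)\leq\mu\log m+1$, because $\sum_Am^{-|A|}\leq e$.
Therefore $e^\lambda Z_0\lambda^{-\mu}\leq3$.
If $\lambda=\Lambda$, the fixed-point condition gives $\mu\leq k^*$; if $\lambda=1/\Lambda$, it gives $\mu\geq k^*\geq k-1/2$.
Both cases contradict \eqref{eq:Z0} and the choice of $\Lambda$.
So $\lambda$ is interior, and $\mu=k^*$.
Since $\delta\log m=o(1)$, \eqref{eq:Z0} and \eqref{eq:entropy} now show that
\begin{equation}\label{eq:Hnu}
H(\nu)\geq k\log m-\log k!-3\varepsilon-o(1).
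\end{equation}
Moreover, with $N=\lceil(1+\delta)n\rceil$, Lemma~\ref{lem:balance} gives $N\ell_g\leq1-\delta$ for every $g$.

\medskip\noindent\emph{Step 2: Drawing disjoint bundles.}
Let $b=n^{-0.9}$.
Reveal a bundle $A\sim\nu$ item by item.
\emph{Abort} as soon as the conditional probability that the next item belongs to $A$ exceeds $b$.
Let $V$ be the set of members of $A$ revealed so far, so that $V=A$ if we never abort.
The set $V$ determines whether and when we aborted.

By \eqref{eq:density}, $A$ contains a given set $W$ with probability at most $n^{-|W|+o(1)}$.
Hence we abort with $V=W$ with probability at most $b^{-1}n^{-|W|-1+o(1)}$.
Summing over $W$ of size at most $K$, we abort with probability at most $n^{-0.1+o(1)}$.
In particular, $H(A\mid V)=o(1)$, so $H(V)\geq H(\nu)-o(1)$.
When $V$ is revealed item by item, all conditional probabilities of membership are at most $b$.

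We generate $N$ copies $V_1,\dots,V_N$ of $V$ together.
At each item, let $q_j$ be the conditional probability that $V_j$ contains it, given the earlier part of $V_j$.
If $\sum_jq_j\leq1$, give the item to at most one copy, choosing $j$ with probability $q_j$.
Otherwise there is an \emph{overflow}, and the copies take the item independently with these probabilities.

Overflows are unlikely.
Fix an item $g^*$, and for $0\leq g<g^*$ let
\[
X_g=\sum_{j}\Pr\bigl[g^*\in V_j\ \big|\ V_j\cap\{1,\dots,g\}\bigr].
\]
This is a martingale with $X_0\leq N\ell_{g^*}\leq1-\delta$, and an overflow at $g^*$ means that $X_{g^*-1}>1$.
Each summand lies in $[0,b]$.
It changes by at most $b$ if its copy takes the current item, and by at most $q_jb$ otherwise.
So the increments are at most $2b$ until the first overflow.
By Azuma's inequality, the first overflow occurs at $g^*$ with probability at most $\exp(-\delta^2/(8mb^2))$.

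Next we bound the joint entropy.
Let $h_2$ be the binary entropy, so that $h_2(q)\leq q\log(1/q)+q$.
Given the past, a step without overflow has entropy at least $\sum_jq_j\log(1/q_j)\geq\sum_jh_2(q_j)-1$, and a step with overflow has entropy $\sum_jh_2(q_j)$.
The chain rule and \eqref{eq:Hnu} give
\begin{equation}\label{eq:joint}
H(V_1,\dots,V_N)\geq N\cdot H(V)-m\geq\log\frac{m!}{(k!)^n}-3\varepsilon n-o(n).
\end{equation}

\medskip\noindent\emph{Step 3: Counting.}
Say that the process \emph{succeeds} if there is no overflow and at least $n$ copies do not abort.
By Markov's inequality, it fails with probability at most $n^{-0.1+o(1)}$.
On success, the first $n$ unaborted copies form an EF1 partial allocation.
Extend it to an EF1 allocation $\mathbf{A}$ by Lemma~\ref{lem:complete}; no permutation is needed, as the valuations are identical.

On success, the number of items outside the $n$ chosen copies is at most $m-\sum_j|V_j|+K(N-n)$.
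Since $\E|V|\geq k^*-Kn^{-0.1+o(1)}$, its expectation given success is $O(\delta n)$.
We can recover $V_1,\dots,V_N$ from $\mathbf{A}$, the indices of the chosen copies, and a list of these outside items with their locations.
This extra information has entropy $O(\delta n\log n)=o(n)$.
The case of failure contributes at most $n^{-0.1+o(1)}NK\log(m+1)=o(n)$.
Thus, if $f$ is the number of EF1 allocations, then $H(V_1,\dots,V_N)\leq\log f+o(n)$.
As $\varepsilon$ was arbitrary, \eqref{eq:joint} completes the proof.
\end{proof}

\subsection{Differing valuations}

We now drop the assumption of identical valuations.
Note that $m^2/(m+n)=m-n+n/(k+1)$ when $m=kn$.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item[(a)] Fix $\kappa\geq2$ and $\gamma>0$, let $n$ be sufficiently large, and let $2n\leq m\leq\kappa n$.
For $n$ agents with arbitrary monotonic valuations, there are at least $n^{m-n-\gamma n}$ EF1 allocations.
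There are also at least $n^{m^2/(m+n)-\gamma n}$ EF1 partial allocations that leave at most $\gamma n$ items unallocated.
\item[(b)] Fix an integer $k\geq2$, let $m=kn$, and let $r=o(n)$ be a nonnegative integer.
There are additive valuations for which at most $n^{m^2/(m+n)+o(n)}$ EF1 partial allocations leave at most $r$ items unallocated.
\end{enumerate}
\end{theorem}

So if $m=kn$ and up to $r$ items may be left out, where $r/n\to0$ sufficiently slowly, the minimum is $n^{m^2/(m+n)+o(n)}$.

The proof uses three known results.
The first is the Loomis--Whitney inequality for product measures, which is the source of the exponent.

\begin{lemma}[\cite{LoomisWhitney,Finner}]\label{lem:LW}
Let $p$ be a probability vector on $M$, and let $\mathcal{A}$ be a family of $s$-sets with $s\geq1$.
Let $\mathcal{B}$ consist of the $(s+1)$-sets all of whose $s$-subsets lie in $\mathcal{A}$.
Then
\[
(s+1)!\sum_{B\in\mathcal{B}}p^B\leq\Bigl(s!\sum_{A\in\mathcal{A}}p^A\Bigr)^{(s+1)/s}.
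\]
\end{lemma}

The other two concern matchings in hypergraphs.
A \emph{weight of order $a$} is a nonnegative function $\omega$ on the $a$-sets of edges that vanishes unless the edges are pairwise disjoint.
For a set $E'$ of edges, $\omega(E')$ is the total weight of its $a$-subsets.
Let $\|\omega\|_j$ be the largest total weight of the $a$-sets containing $j$ given edges.

\begin{lemma}[{\cite[Thm.~1.3]{EGJ}}]\label{lem:EGJ}
For every $c\geq2$ there is $\alpha>0$ such that the following holds for large $D$.
Consider a $c$-uniform hypergraph with edge set $E$, where $|E|\leq\exp(D^\alpha)$, every vertex lies in at most $D$ edges, and every two vertices lie in at most $\sqrt D$ common edges.
Consider at most $\exp(D^\alpha)$ weights $\omega$, each of some order $a\in\{1,2\}$ and satisfying
\begin{equation}\label{eq:EGJ}
\omega(E)\geq\|\omega\|_jD^{j+1/2}\qquad(1\leq j\leq a).
\end{equation}
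Then some matching $\cM$ satisfies $\omega(\cM)=(1\pm D^{-\alpha})\,\omega(E)/D^a$ for all of these weights.
\end{lemma}

\begin{lemma}[\cite{Haxell}]\label{lem:Haxell}
Let $\mathcal{F}_i$, $i\in J$, be families of nonempty sets of size at most $K$.
Suppose that for each nonempty $I\subseteq J$, every set meeting all members of $\bigcup_{i\in I}\mathcal{F}_i$ has at least $2K|I|$ elements.
Then there are disjoint sets $A_i\in\mathcal{F}_i$, $i\in J$.
\end{lemma}

We first construct a fractional solution.
Agent $i$ gets a well spread distribution $\nu_i$.
She also gets a measure $\rho_i$ of small total mass, whose purpose is to use up the items that the distributions $\nu_i$ leave over.
Define
\[
h(s)=\frac{s^2}{s+1}=s-1+\frac1{s+1}.
\]

\begin{lemma}\label{lem:fractional}
For $\kappa\geq2$ and $0<\varepsilon<1/20$, there are constants $K\geq1/\varepsilon$ and $C$ such that the following holds for large $n$ and $2n\leq m\leq\kappa n$.
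There are thresholds $t$ and, for each agent $i$, measures $\nu_i,\rho_i$ on bundles that are good for $i$ and have size less than $K$, such that:
\begin{enumerate}
\item[(i)] $\nu_i$ has total mass $1$, and $\rho_i$ has total mass at most $\varepsilon$;
\item[(ii)] $\nu_i(A)\leq Cn^{-h(|A|)}$ and $\sum_i(\nu_i(A)+\rho_i(A))\leq Cn^{1-|A|}$ for every bundle $A$;
\item[(iii)] the loads $\ell_g=\sum_i\sum_{A\ni g}(\nu_i(A)+\rho_i(A))$ are at most $1-\varepsilon$, and their sum $S$ is at least $(1-3\varepsilon)m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=\lceil5\kappa/\varepsilon\rceil$ and $K=2R$.
Given $(p,t)\in P_\varepsilon\times[0,2^m]^n$, let $z$ be the random rounding of $t$.
An \emph{obstacle} is a minimal bundle $B\notin\cL(z)$.
Its \emph{owner} is the first agent $i$ with $u_i^-(B)>z_i$.
Removing any one item from an obstacle gives a bundle that is good for its owner.

Draw items $g_1,\dots,g_K$ independently from $p$, and let $Y_j=\{g_1,\dots,g_j\}$.
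Let $\tau$ be the first index with $Y_\tau\notin\cL(z)$, or $\infty$ if there is none.
If $\tau\leq K$, choose an obstacle in $Y_\tau$ by a fixed rule, and let $I$ be its owner.
This obstacle contains $g_\tau$, so $Y_{\tau-1}$ is good for $I$.
Define
\[
\sigma_i=\Pr[\tau\leq K,\ I=i],
\qquad
\rho_i(A)=\varepsilon n\Pr[\tau\leq K,\ I=i,\ Y_{\tau-1}=A].
\]
Let $b_i(B)$ be the probability that $B$ is an obstacle owned by $i$.
For a bundle $A$ of size $s$, where $1\leq s<K$, put
\[
d_i(A)=\sum_{g\notin A}p_g\,b_i(A\cup\{g\}),
\qquad
w_i(A)=n\,p^A\min\{d_i(A),\,n^{-1/(s+1)}\}.
\]
Let $Z_i=\sum_Aw_i(A)$, $c_0=1/(4K^{K+1})$, and $\nu_i=w_i/\max\{Z_i,c_0\}$.
All of these quantities are continuous in $(p,t)$.
Property (ii) holds for every $(p,t)$, because $p_g\leq1/(\varepsilon m)$, $\sum_id_i(A)\leq1$, and $\Pr[A\subseteq Y_K]\leq K^{|A|}p^A$.

We claim that
\begin{equation}\label{eq:share}
\sigma_i\geq\frac1{2n}\quad\text{implies}\quad Z_i\geq c_0.
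\end{equation}
Suppose that $Z_i<c_0$, and fix $1\leq s<K$.
Call an $s$-set $A$ \emph{heavy} if $d_i(A)>n^{-1/(s+1)}$, and \emph{light} otherwise.
We bound $\sum_{|B|=s+1}b_i(B)p^B$.
The sets $B$ with a light subset contribute at most $\sum_{A\text{ light}}p^Ad_i(A)\leq Z_i/n$.
Also, $\sum_{A\text{ heavy}}p^A\leq Z_in^{-s/(s+1)}$.
Since $s!\,Z_i\leq1$, Lemma~\ref{lem:LW} shows that the remaining sets $B$ contribute at most $Z_i/n$ as well.
Hence
\[
\sigma_i\leq K^K\sum_{2\leq|B|\leq K}b_i(B)p^B\leq\frac{2K^{K+1}Z_i}{n}<\frac1{2n},
\]
which proves \eqref{eq:share}.

Let $\beta$ be the continuous function of $S$ that equals $3/(4n)$ for $S\leq(1-3\varepsilon)m$, equals $2/n$ for $S\geq(1-2\varepsilon)m$, and is linear in between.
Map $(p,t)$ to the point of the domain nearest to $(p-\ell,\,(t_i+\sigma_i-\beta)_i)$, and take a fixed point.
No $t_i$ equals $2^m$, as this would give $\sigma_i=0<\beta$.
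So $\sigma_i\leq\beta$ for all $i$, with equality unless $t_i=0$.
Observe that if some $t_i$ is $0$, then $\cL(z)$ consists of the bundles of size at most $1$.

Assume for contradiction that $S\leq(1-3\varepsilon)m$.
Then $\Pr[\tau\leq K]=\sum_i\sigma_i\leq3/4$.
No $t_i$ is $0$, since otherwise $\Pr[\tau=2]=1-o(1)$.
Therefore $\Pr[\tau=\infty]=1/4$.
Let $a(z)=\Pr[Y_R\in\cL(z)\mid z]$.
As $\cL(z)$ is down-closed and $K=2R$, we have $\E[a(z)^2]\geq1/4$.

Switching $z_i$ between its two values only affects bundles $A$ with $u_i^-(A)=\lfloor t_i\rfloor+1$.
These all contain one fixed nonempty bundle, so $a(z)$ changes by $O(1/n)$.
By the Efron--Stein inequality, $a(z)$ has variance $O(1/n)$, whence $\E[a(z)]\geq1/2-o(1)$.
Thus $\Pr[R<\tau\leq K]\geq1/4-o(1)$.
The drawn items are distinct with probability $1-o(1)$, so $S\geq\varepsilon nR(1/4-o(1))>m$, a contradiction.

Hence $S>(1-3\varepsilon)m$.
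Again no $t_i$ is $0$, since otherwise all measures would be supported on singletons, giving $S\leq(1+\varepsilon)n$.
So $\sigma_i=\beta$ for all $i$, and $3/(4n)\leq\beta\leq1/n$.
With \eqref{eq:share}, this gives (i).
It also gives $S<(1-2\varepsilon)m$, and then (iii) follows from Lemma~\ref{lem:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We begin with (b).
Fix a set $T$ of $2r+\lceil n/\log n\rceil$ items, and let $a=(\log n)^3/n$.
For each agent $i$, put each item in a set $T_i$ with probability $a$, and in a set $Q_i$ with probability $a^{1/(k+1)}$, all independently.
Agent $i$ has value $k$ for each item of $T\cup T_i$, value $1$ for each other item of $Q_i$, and value $0$ for the rest.

Fix a partial allocation $(A_1,\dots,A_n)$ that omits at most $r$ items.
A \emph{witness} is a subset of one of its bundles that either has size $k+1$, or has size $2$ and meets $T$.
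Suppose that $y$ bundles are singletons.
Then $\sum_j\max\{|A_j|-k,0\}\geq y-r$, so there are at least $(y-r)/(k+1)$ disjoint witnesses of the first kind.
At least $|T|-r-y$ items of $T$ lie in larger bundles, so there are at least $(|T|-r-y)/3$ disjoint witnesses of the second kind.
One of these two numbers is at least $n/(2(k+1)\log n)$.

A witness \emph{triggers} agent $i$ if it is of the first kind and lies in $Q_i$, or of the second kind and lies in $T\cup T_i$.
Each witness does so with probability at least $a$, independently for disjoint witnesses.
Hence agent $i$ is untriggered with probability at most $\exp(-\Omega(\log^2n))$.
If she is triggered, EF1 requires $u_i(A_i)\geq k$.
So when $A_i\cap T=\emptyset$, her EF1 conditions hold with probability at most
\[
e^{-\Omega(\log^2n)}+|A_i|\,a+\binom{|A_i|}{k}a^{k/(k+1)}\leq3\cdot2^{|A_i|}a^{k/(k+1)}.
\]
The agents' valuations are independent, and at least $n-|T|=n-o(n)$ bundles avoid $T$.
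The expected number of EF1 partial allocations that omit at most $r$ items is therefore at most
\[
(n+1)^m\,3^n2^m\,a^{k(n-|T|)/(k+1)}=n^{m^2/(m+n)+o(n)}.
\]
This proves (b).

For (a), apply Lemma~\ref{lem:fractional} with a small $\varepsilon$.
We let $C$ denote constants depending only on $\kappa$ and $\varepsilon$.
Put $y_{ig}=\sum_{A\ni g}\nu_i(A)$.
By (ii), $y_{ig}\leq Cn^{-1/K}$, and the bundles containing two given items have total mass at most $C/n$ under all of the measures together.

\medskip\noindent\emph{Step 1: A reserve.}
Put each item in a set $Q$ independently with probability $\xi=\varepsilon/(8K)$.
Since $\sum_gy_{ig}^2\leq Cn^{-1/K}$, McDiarmid's inequality shows that, with probability $1-o(1)$, all agents $i$ satisfy
\[
\nu_i(\{A:A\cap Q\neq\emptyset\})\leq\varepsilon/4
\qquad\text{and}\qquad
\nu_i(\{A:A\subseteq Q\})\geq\xi^K/2.
\]
By Markov's inequality, with probability at least $7/8$ the bundles meeting $Q$ contribute at most $\varepsilon m$ to $S$.
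Fix $Q$ with these properties.
Let $\nu_i'$ be $\nu_i$ conditioned on avoiding $Q$, and let $\rho_i'$ be the restriction of $\rho_i$ to bundles avoiding $Q$.
The new loads are at most $1-\varepsilon/2$ and sum to at least $(1-4\varepsilon)m$.

\medskip\noindent\emph{Step 2: A random hypergraph.}
Let $D=\lceil n^{1/(4K)}\rceil$.
Each agent $i$ makes $D$ \emph{primary} draws from $\nu_i'$ and $D$ \emph{secondary} draws from $\rho_i'$, all independent.
A secondary draw returns $A$ with probability $\rho_i'(A)$, and returns nothing with the remaining probability.
A primary draw $A$ gives the edge $A\cup\{v_i\}$, where $v_i$ is a vertex representing agent $i$; a secondary draw $A$ gives the edge $A$.
Pad each edge to size $K+1$ with new vertices of its own, and let $E$ be the set of edges.
By Chernoff bounds, the degree conditions of Lemma~\ref{lem:EGJ} hold with probability $1-o(1)$.

Let $\omega_1$ assign to each edge the size of its bundle, and let $\omega_2$ be the indicator of secondary edges.
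Let $\omega_3$ assign to two disjoint edges drawn by the same agent the size of the smaller bundle, and let it vanish on other pairs.
With probability $1-o(1)$,
\[
\omega_1(E)\geq(1-5\varepsilon)mD
\qquad\text{and}\qquad
\omega_2(E)\leq1.5\,\varepsilon nD.
\]
Every pair counted by $\omega_3$ includes a secondary draw, and such a draw returns a bundle with probability at most $\varepsilon$.
Hence $\E[\omega_3(E)]\leq\varepsilon mD^2$, so $\omega_3(E)\leq3\varepsilon mD^2$ with probability at least $2/3$.
Call the draws \emph{successful} if all of these bounds hold.
This has probability at least $1/2$.

\medskip\noindent\emph{Step 3: Serving every agent.}
Assume that the draws are successful.
For each item $g$, let $\psi_g$ assign $y_{ig}$ to each primary edge of agent $i$, and $0$ to secondary edges.
Apply Lemma~\ref{lem:EGJ} to those weights among $\omega_1,\omega_2,\omega_3$ and the $\psi_g$ that satisfy \eqref{eq:EGJ}.
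The weight $\omega_1$ does, and if $\omega_2$ or $\omega_3$ does not, then its total is at most $2KD^{5/2}=o(n)$.
So the resulting matching satisfies
\[
\omega_1(\cM)\geq(1-6\varepsilon)m,
\qquad
\omega_2(\cM)\leq2\varepsilon n,
\qquad
\omega_3(\cM)\leq4\varepsilon m.
\]
Each agent with an edge in $\cM$ \emph{keeps} her largest bundle there.
The kept bundles cover at least $\omega_1(\cM)-\omega_3(\cM)\geq(1-10\varepsilon)m$ items.

Let $J$ be the set of agents who keep nothing.
Then $\sum_{i\in J}y_{ig}=o(1)$, uniformly in $g$.
If $\psi_g$ satisfies \eqref{eq:EGJ}, this follows from the conclusion of the lemma and $\sum_iy_{ig}\leq1$.
If it does not, then already $\sum_iy_{ig}\leq C\sqrt D\,n^{-1/K}=o(1)$.
For $i\in J$, let $\mathcal{F}_i$ consist of the subsets of $Q$ in the support of $\nu_i$.
If a set $X$ meets all members of $\bigcup_{i\in I}\mathcal{F}_i$, then
\[
|I|\,\xi^K/2\leq\sum_{g\in X}\sum_{i\in I}y_{ig}=o(|X|).
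\]
By Lemma~\ref{lem:Haxell}, the agents in $J$ can be given disjoint good bundles inside $Q$.
Every agent now has a good bundle, so we have an EF1 partial allocation omitting at most $10\varepsilon m$ items.

\medskip\noindent\emph{Step 4: Counting.}
The \emph{record} of a successful outcome lists each agent's kept bundle, if any, and whether it is primary or secondary.
Fix a record, with bundle sizes $s_1,\dots,s_n$, where $s_i=0$ for $i\in J$.
By (ii), agent $i$ draws a given bundle of size $s$ with probability at most $CDn^{-h(s)}$ as a primary draw, and at most $CDn^{1-h(s)}$ as a secondary draw.
The function $h$ is convex and increasing, with slope at most $1$ and $h(0)=0$.
Hence
\[
\sum_ih(s_i)\geq n\,h(m/n)-10\varepsilon m=\frac{m^2}{m+n}-10\varepsilon m.
\]
So the record occurs with probability at most $(CD)^nn^{2\varepsilon n+10\varepsilon m-m^2/(m+n)}$.
Some record occurs with probability at least $1/2$, and a partial allocation arises from at most $3^n$ records.
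As $D\leq n^{\varepsilon}$, we obtain at least $n^{m^2/(m+n)-13\varepsilon m}$ EF1 partial allocations.

To count allocations, consider instead the unordered family of kept bundles.
Its members come from distinct draws.
By the second bound in (ii), a given family therefore occurs with probability at most $(CD)^nn^{n-(1-10\varepsilon)m}$.
By Lemma~\ref{lem:complete}, its members lie in distinct bundles of some EF1 allocation.
That allocation and the union of the family determine the family, so each allocation arises from at most $2^m$ families.
This gives at least $n^{m-n-12\varepsilon m}$ EF1 allocations.
Taking $\varepsilon\leq\gamma/(13\kappa)$ proves (a).
\end{proof}

\subsection{Many items per agent}

Our last bound allows $m/n$ to be arbitrarily large.

\begin{theorem}\label{thm:large}
There is an absolute constant $C$ such that the following holds.
Let $n\geq2$ and $m\geq2n$, and let $q\geq n$ be a prime power.
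For $n$ agents with arbitrary monotonic valuations, the number of EF1 allocations is at least $n^{mn/q}\,m^{-Cq}$.

Moreover, for large $n$ and $m\geq2n$, the smallest possible fraction of allocations that are EF1 is $m^{-\Theta(n)}$ whenever $n$ is a prime power or $m\leq n^{1.475}$.
\end{theorem}

The topological step of the proof is the envy-free necklace-splitting argument of Joji\'c, Panina, and \v{Z}ivaljevi\'c \cite{JPZ}, which rests on the following result.

\begin{lemma}[\cite{Volovikov}]\label{lem:Volovikov}
Let $G$ be the additive group of a finite field, acting linearly on $\mathbb{R}^d$ with no nonzero fixed vector.
Every continuous $G$-equivariant map from a finite $(d-1)$-connected $G$-complex to $\mathbb{R}^d$ has a zero.
\end{lemma}

We also need values for fractional bundles that can be rounded for whichever agent receives them.
This idea is due to Cookson et al.\ \cite{Cookson}, who developed it for lotteries over bundles of a fixed size.
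We give a short proof of a version for the cube.

\begin{lemma}\label{lem:virtual}
For monotonic valuations $u_1,\dots,u_q$, there is a continuous map $\hat u:[0,1]^M\to\mathbb{R}^q$ with the following property.
For every $y$ and every agent $i$, some bundle $A$ with $\{g:y_g=1\}\subseteq A\subseteq\{g:y_g>0\}$ satisfies $u_i(A)\geq\hat u_i(y)$ and $u_j^-(A)\leq\hat u_j(y)$ for all $j$.
\end{lemma}

\begin{proof}
Write $u(A)$ and $u^-(A)$ for the vectors of values.
For $B\subseteq B'$, let $W(B,B')$ be the set of $v\in\mathbb{R}^q$ such that, for each $i$, some $A$ with $B\subseteq A\subseteq B'$ has $u_i(A)\geq v_i$ and $u^-(A)\leq v$.
This set is closed under the coordinatewise maximum $\vee$: for agent $i$, use the bundle belonging to the vector with the larger $i$th coordinate.
All of its points lie between $u^-(B)$ and $u(B')$.

The set $W(B,B')$ contains the box $[u^-(A),u(A)]$ whenever $B\subseteq A\subseteq B'$.
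The boxes of $A$ and $A\cup\{g\}$ share the point $u(A)$.
So $W(B,B')$ contains a path $\phi$ from $u^-(B)$ to $u(B')$, and the homotopy $v\mapsto v\vee\phi(s)$ contracts it to a point.

The faces of the cube correspond to the pairs $B\subseteq B'$, and subfaces have smaller sets $W$.
Since all of these sets are contractible, we can define $\hat u$ on the faces in order of dimension so that each face maps into its own set $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We first bound the fraction from above.
Adding worthless items to an additive instance does not change the fraction of allocations that are EF1.
By Theorem~\ref{thm:general}(b) with $k=2$ and $r=0$, this fraction can be at most $n^{-n/2}$ for large $n$.
By the uniform instance with $k=\lfloor m/n\rfloor$ and Stirling's formula, it can be at most $k^{-(n-1)/2}$.
The smaller of these two bounds is $m^{-\Omega(n)}$.

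For the lower bound, add $q-n$ agents with zero valuations.
Fix an ordering of the items, and lay them out as the unit intervals of $[0,m]$.
Let $G$ be the additive group of the field with $q$ elements.
Cut $[0,m]$ into $2q-1$ pieces, and label each piece of positive length by an element of $G$.
These configurations form the join of $2q-1$ copies of $G$, which is $(2q-3)$-connected.
Let $x^j_g$ be the length of the part of item $g$ with label $j$, and let $y^j_g=\max\{0,2x_g^j-1\}$.

Fix $\eta>0$.
Each agent $i$ divides a unit of weight among the labels $j$, giving shares $a_{ij}$ proportional to
\[
\max\Bigl\{0,\ \hat u_i(y^j)-\max_{j'}\hat u_i(y^{j'})+\eta\Bigr\}.
\]
The vectors $(\sum_gx^j_g-m/q)_{j\in G}$ and $(\sum_ia_{ij}-1)_{j\in G}$ each have coordinate sum zero.
They define an equivariant map to $\mathbb{R}^{2q-2}$, which has a zero by Lemma~\ref{lem:Volovikov}.
At this zero the matrix $(a_{ij})$ is doubly stochastic, so its support contains a perfect matching.
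Let $\eta\to0$ and pass to a convergent subsequence with a fixed matching.
Naming each label after its matched agent, we obtain a configuration in which every label has total length $m/q$ and $\hat u_i(y^i)\geq\hat u_i(y^j)$ for all $i,j$.

Give each original agent $i$ the bundle that Lemma~\ref{lem:virtual} provides for $y^i$.
These bundles are disjoint, because $y^i_g>0$ requires $x_g^i>1/2$, and they form an EF1 partial allocation.
Complete it to an EF1 allocation $(A_1,\dots,A_n)$ by Lemma~\ref{lem:complete}.
Let $B_i$ be the set of uncut items with label $i$, and renumber these sets so that $B_i\subseteq A_i$.
Their sizes $b_i$ are at most $m/q$, and $b=\sum_{i\leq n}b_i\geq mn/q-2q$.

The \emph{pattern} of the ordering records, for each position, the index $i$ of the set $B_i$ containing its item, or $0$ if there is none.
A pattern has at most $4q$ runs, so there are $m^{O(q)}$ patterns.
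Given the allocation and the pattern, there are at most $m!/b!$ ways to fill the positions marked $0$.
This determines the sets $B_i$, which can then be arranged in $\prod_ib_i!$ ways.
With $c=\lceil m/q\rceil$, we have $b_i\leq c$ and $nc-b\leq3q$, so
\[
\frac{b!}{\prod_ib_i!}\geq m^{-O(q)}\frac{(nc)!}{(c!)^n}\geq m^{-O(q)}\,n^{mn/q}.
\]
Thus each EF1 allocation arises from at most $m!\,m^{O(q)}n^{-mn/q}$ of the $m!$ orderings, which proves the lower bound.

If $n$ is a prime power, take $q=n$.
Otherwise, there is a prime $q\geq n$ with $q-n=O(n^{0.525})$ \cite{BHP}.
For $m\leq n^{1.475}$ we then have $mn/q=m-O(n)$.
In both cases, the fraction of allocations that are EF1 is at least $m^{-O(n)}$.
\end{proof}

Two gaps remain.
For complete allocations with differing valuations and $m=kn$, our bounds differ by a factor $n^{n/(k+1)+o(n)}$, because Lemma~\ref{lem:complete} may permute the bundles.
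We also do not know whether the bound $m^{-O(n)}$ holds for all $m$ when $n$ is not a prime power.

\begin{thebibliography}{99}

\bibitem{Akrami}
H.~Akrami, S.~Mackenzie, A.~Mayorov, K.~Mehlhorn, S.~Srinivas, M.~Suzuki, and C.~Weidenbach.
EFX need not exist. arXiv:2604.18216, 2026.

\bibitem{BHP}
R.~C. Baker, G.~Harman, and J.~Pintz.
The difference between consecutive primes, II.
\emph{Proceedings of the London Mathematical Society}, 83:532--562, 2001.

\bibitem{BollobasLeader}
B.~Bollob\'as and I.~Leader.
Isoperimetric inequalities and fractional set systems.
\emph{Journal of Combinatorial Theory, Series A}, 56:63--74, 1991.

\bibitem{Budish}
E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\emph{Journal of Political Economy}, 119:1061--1103, 2011.

\bibitem{Cookson}
B.~Cookson, J.~de~Raaij, M.~Dupr\'e la Tour, and N.~Shah.
Balanced fair division. arXiv:2612.29275, 2026.

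\bibitem{EGJ}
S.~Ehard, S.~Glock, and F.~Joos.
Pseudorandom hypergraph matchings.
\emph{Combinatorics, Probability and Computing}, 29:868--885, 2020.

\bibitem{Finner}
H.~Finner.
A generalization of H\"older's inequality and some probability inequalities.
\emph{Annals of Probability}, 20:1893--1901, 1992.

\bibitem{Haxell}
P.~E. Haxell.
A condition for matchability in hypergraphs.
\emph{Graphs and Combinatorics}, 11:245--248, 1995.

\bibitem{JPZ}
D.~Joji\'c, G.~Panina, and R.~\v{Z}ivaljevi\'c.
Splitting necklaces, with constraints.
\emph{SIAM Journal on Discrete Mathematics}, 35:1268--1286, 2021.

\bibitem{Lipton}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi.
On approximately fair allocations of indivisible goods.
In \emph{Proceedings of the 5th ACM Conference on Electronic Commerce (EC)}, pages 125--131, 2004.

\bibitem{LoomisWhitney}
L.~H. Loomis and H.~Whitney.
An inequality related to the isoperimetric inequality.
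\emph{Bulletin of the American Mathematical Society}, 55:961--962, 1949.

\bibitem{NeohTeh}
T.~Y. Neoh and N.~Teh.
Understanding EFX allocations: Counting and variants.
In \emph{Proceedings of the 39th AAAI Conference on Artificial Intelligence (AAAI)}, 2025.

\bibitem{Suksompong}
W.~Suksompong.
On the number of almost envy-free allocations.
\emph{Discrete Applied Mathematics}, 284:606--610, 2020.

\bibitem{Volovikov}
A.~Yu. Volovikov.
On a topological generalization of the Tverberg theorem.
\emph{Mathematical Notes}, 59:324--326, 1996.

\end{thebibliography}

\end{document}
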